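\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\sFDR}{\mathrm{sFDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\begin{center}
{\bf\large Testing hypotheses on a tree at a fixed level:\\ stable rejections and selective error rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The TreeBH procedure controls the selective false discovery rate on a tree of hypotheses by multiplying the level of each test by the proportions of rejections made above it. This product can decay geometrically with depth. We replace it by a requirement of stability: test every family at one fixed level $\alpha$, and descend only below rejections that survive every perturbation of the data of size $\Delta$. Suppose that each family test is valid on its own and that the statistics are jointly Gaussian with variances at most one. We prove that the selective false discovery rate at each resolution is then bounded by a function of $\alpha$ and $\Delta$ alone, whatever the tree and whatever the correlations. The worst case is the value of a packing problem, which we determine up to a factor logarithmic in that value. A similar upper bound holds for $n$ independent subjects with arbitrary distributions, with perturbations that alter order $\sqrt n$ subjects. Finally, consider Gaussian statistics on a regular tree of fixed depth $L$, with polynomially sparse signals and a target error rate below $1/(L+1)$. There the procedure has high power at the minimax signal strength, up to an additive constant. TreeBH needs signals asymptotically at least $\sqrt L$ times as strong, and so does every procedure that is valid for all joint distributions of valid $p$-values.
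\end{abstract}

\section*{Introduction}

Large studies are often read from the top down. A geneticist first asks which variants regulate expression at all, then which genes each of them acts on, and then in which tissues. A microbiologist moves from phyla to genera to species. Each question is asked because of the answer to the previous one, and usually of the same data. A family of hypotheses that is reached in this way has been selected, and a test that would be valid in a family fixed in advance need not be valid there.

Bogomolov, Peterson, Benjamini and Sabatti \cite{BPBS} gave this concern a precise form. Their selective false discovery rate, $\sFDR^\ell$, averages the false discovery proportion over the families reached at level $\ell$ of a tree. Their TreeBH procedure controls it by applying the Benjamini--Hochberg (BH) procedure \cite{BH95} to each such family at level
\begin{equation}\label{product}
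q\times\prod_{\text{families above it}}\frac{\text{number of rejections}}{\text{number of hypotheses}} .
\end{equation}
The adjustment extends those of \cite{BY05,BB14}. Control is proved under independence or positive dependence conditions, and under arbitrary dependence after a further logarithmic reduction of the level. When signals are sparse, \eqref{product} is very small. It also ignores the strength of the evidence that led to the family. The genes of a variant with a $z$-score of 20 are tested at the same level as those of a variant that barely passed.

Two lines of work bear on this cost. The first keeps the adjustment and relaxes the assumptions: with e-values, for example, the logarithmic correction disappears but the selected proportion remains \cite{XWR}. The second conditions on selection \cite{FST,LSST}. For trees with two levels, this was done in \cite{HCKS} for independent statistics and in \cite{HMC} for Gaussian statistics with known covariance. The authors of \cite{BPBS} close by pointing to the power of the conditional approach, and leave its extension to a general hierarchy open. Other procedures for structured hypotheses \cite{Y08,FBR,KSB} address different error rates. The question behind that open problem is whether $\sFDR^\ell$ can be controlled on a general tree without paying \eqref{product}.

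We show that it can, for Gaussian statistics with unknown correlations and for data on independent subjects. Every family is tested at the same level, with any test that is valid for that family alone. The children of a rejected hypothesis are examined only if the rejection would survive a perturbation of the data of a fixed size. {\em Neither the level nor the size of the perturbation depends on the tree or on the dependence between the tests.} On sparse regular trees of fixed depth with Gaussian statistics, the resulting procedure needs, up to an additive constant, only the signal strength required in a single family. No procedure that relies only on the validity of the $p$-values can do this (Theorem~\ref{thm:power}). We do not go through conditional error rates, since controlling them in every family forces a cost of its own in deep trees (Section~\ref{sec:deep}).

The idea that a clear-cut selection should need little correction is not new. It underlies locally simultaneous inference \cite{ZF}, which corrects for all the targets that could be selected in a neighborhood of the data built from a confidence region. Randomized stable selection rules are studied in \cite{ZJ}. Checking the distance to instability before releasing an answer is a standard device in differential privacy \cite{DL,TS}, and a similar distance is known in clinical trials as the fragility index \cite{Walsh}. The difficulty particular to $\sFDR^\ell$ is that it averages over many families, with random weights that can be large exactly when errors are made. Our main step identifies its worst case with a packing problem in the sample space. We then bound that problem by combining the Gaussian isoperimetric inequality \cite{Borell,ST} with Blichfeldt's method for sphere packings \cite{Bl}.

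Sections~\ref{sec:tree} and \ref{sec:rate} set out the model and recall the error rate. Section~\ref{sec:strategy} presents the procedure and our results on error control and power, and Section~\ref{sec:examples} works through two examples. The theorems are proved in the Supplementary Material.

\section{Families of tests on a tree}\label{sec:tree}

Hypotheses $H_v$ are attached to the nodes of a finite rooted tree of depth $L$. The level of a node is its distance from the root $0$, and the children of $v$ form the family $\F_v$. As in \cite{BPBS}, the descendants of a true hypothesis are true, and the root counts as rejected.

The data $X$ take values in a space $\mathcal X$ with a distance $d$. All the sets and functions we consider are assumed measurable. We treat two models.
\begin{description}
\item[Gaussian statistics.] $X\sim N(\theta,\Sigma)$ in $\mathbb R^N$ with $\Sigma_{jj}\le1$ for all $j$, and $d(x,y)=\max_j|x_j-y_j|$. The mean and the correlations are unknown and unrestricted, and $\Sigma$ may be singular.
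\item[Independent subjects.] $X=(X_1,\dots,X_n)$, where the $X_i$ are independent random vectors with arbitrary distributions, and $d(x,y)$ is the number of subjects $i$ with $x_i\ne y_i$. The measurements on one subject may depend on each other in any way.
\end{description}

Each family comes with a {\em family test}, which maps a data set $x$ to a set $\R_v(x)\subseteq\F_v$. This is the set we would reject if $\F_v$ were the only family under study. Its errors are measured by a function $\C_v(x)\in[0,1]$. The main example is the false discovery proportion (FDP) of $\R_v(x)$, and another is the indicator of at least one false rejection. For a fixed $\alpha\in(0,1)$ we assume:
\begin{enumerate}
\item[A1] $\E\,\C_v(X)\le\alpha$ for every family $\F_v$.
\end{enumerate}
The expectation is unconditional, so A1 is ordinary validity at level $\alpha$. With $g(m)=\sum_{i\le m}1/i$, the Benjamini--Yekutieli (BY) procedure is BH at level $\alpha/g(|\F_v|)$. It satisfies A1 for the FDP whenever the $p$-values are valid \cite[Theorem 1.3]{BY01}. BH itself satisfies A1 under positive regression dependence within the family \cite[Theorem 1.2]{BY01}.

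We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $z(a)=\Phi^{-1}(1-a)$.

\section{Error rate}\label{sec:rate}

A {\em hierarchical procedure} reports a set of rejections $\Sel_v\subseteq\F_v$ in each family, with $\Sel_v=\emptyset$ unless $v$ is rejected. Give each rejected node the weight
\begin{equation}\label{weight}
w_v=\prod_{a\text{ a strict ancestor of }v}\frac1{|\Sel_a|},
\end{equation}
so that $w_0=1$, and put $w_v=0$ if $v$ is not rejected. The error rate of \cite{BPBS} is
\begin{equation}\label{sfdr}
\sFDR^\ell=\E\sum_{v\text{ at level }\ell-1}w_v\,\FDP(\Sel_v)
=\E\sum_{u\text{ at level }\ell}w_u\,\I\{H_u\text{ is true}\},
\end{equation}
where the FDP of an empty set is zero. Imagine a reader who starts at the root and repeatedly moves to a uniformly chosen rejected child, stopping when there is none. Then $w_v$ is the chance that the reader visits $v$, and $\sFDR^\ell$ is the chance of visiting a false discovery at level $\ell$.

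For a procedure that applies the tests $\R_v$ in some of the families, we define more generally
\[
s\C^\ell=\sum_{v\text{ at level }\ell-1}w_v\,\C_v(X)\,\I\{\F_v\text{ is tested}\}.
\]
Thus $\E(s\C^\ell)=\sFDR^\ell$ when $\C_v$ is the FDP.

\medskip
\noindent{\bf Remark 1}\quad Selective FDRs are subadditive. Suppose we report the union of the rejections of two hierarchical procedures. If $u$ is rejected by one of them, each count in \eqref{weight} is at least as large for the union as for that procedure. By the last expression in \eqref{sfdr}, the $\sFDR^\ell$ of the union is at most the sum of the two separate rates.

\section{Testing strategy}\label{sec:strategy}

\subsection{The StableTree procedure}

Fix a {\em margin} $\Delta>0$.

\begin{definition}
A node $u\in\F_v$ is {\em stable} at $x$ if $u\in\R_v(y)$ for every $y$ with $d(x,y)\le\Delta$.
\end{definition}

Stability involves only the test of the family to which $u$ belongs. The procedure, which we call StableTree, separates rejecting a hypothesis from {\em opening} it for further study.
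{\em
\begin{description}
\item[Step 0.] Open the root.
\item[Step $\ell\ge1$.] For each open node $v$ at level $\ell-1$, test $\F_v$ and reject all the hypotheses in $\R_v(X)$. Open those that are stable at $X$. Stop when $\ell=L$ or no node is opened.
\end{description}}
\noindent The upper bounds on error rates below remain valid if only a data-dependent subset of the stable rejections is opened. A sufficient condition for stability can therefore be used in place of the definition.

For Gaussian statistics the check is usually exact and cheap. Suppose that every $p$-value is a non-increasing function of each $|x_j|$, and that lowering $p$-values can only add rejections. This covers BH, BY and Holm's procedure, applied to two-sided $p$-values or to their Bonferroni or Simes combinations. Then $u$ is stable exactly when it is still rejected after each $|X_j|$ is replaced by $\max\{|X_j|-\Delta,0\}$. For one-sided tests the replacement is $X_j-\Delta$. Each family test is simply run twice. As with TreeBH, the statistics for a family are not needed until its parent has been opened.

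\subsection{Error rate control}

Call the sets $B_1,\dots,B_k\subseteq\mathcal X$ {\em $\Delta$-separated} if $d(x,y)>\Delta$ whenever $x\in B_i$, $y\in B_j$ and $i\ne j$. For the law $P$ of $X$, define
\begin{equation}\label{packing}
\Psi_P(\alpha,\Delta)=\sup\Big\{\sum_{i=1}^k\min\{\alpha,P(B_i)\}:\ k\ge1,\ B_1,\dots,B_k\text{ are $\Delta$-separated}\Big\}.
\end{equation}
This measures how much of the sample space can be filled by pieces of probability $\alpha$ that are kept a distance $\Delta$ apart. It makes no reference to a tree.

\begin{thm}\label{thm:packing}
Assume A1. On any tree, StableTree satisfies
\[
\E(s\C^\ell)\le\Psi_P(\alpha,\Delta)\qquad\text{for each }\ell\in\{1,\dots,L\}.
\]
If $\mathcal X=\mathbb R^N$, $d$ is given by a norm and $P$ has no atoms, then $\Psi_P(\alpha,\Delta)$ is exactly the supremum of the $\sFDR^2$ of StableTree over all two-level trees of hypotheses and all family tests that satisfy A1 for the FDP.
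\end{thm}

So deep trees are no worse than trees with two levels, and it remains to bound \eqref{packing}. The bounds are stated in terms of
\begin{equation}\label{rho}
\rho(\delta)=\frac{\alpha}{\Phi\big(\Phi^{-1}(\alpha)+\delta\big)},\qquad\delta\ge0,
\end{equation}
which decreases from $1$ to $\alpha$.

\begin{thm}\label{thm:gauss}
Consider Gaussian statistics, and put $\rho_*=\rho(\Delta/\sqrt2)$.
\begin{enumerate}
\item Assume A1. For any tree, any mean and any correlations, StableTree satisfies
\[
\E(s\C^\ell)\le\min\Big\{\rho(\Delta/2),\ \rho_*\Big(1+\frac12\log\frac1{\rho_*}\Big)\Big\}\qquad\text{for each }\ell\in\{1,\dots,L\}.
\]
\item For every $\alpha$ and $\Delta$ there are a two-level tree, Gaussian statistics and family tests satisfying A1 for which StableTree has $\sFDR^2\ge\rho_*/e$. If $\alpha<1/2$ and $\Delta=2z(\alpha)$, there is also such an example with $\sFDR^2=\rho(\Delta/2)=2\alpha$.
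\end{enumerate}
\end{thm}

The first bound gives an explicit rule. To control every $\sFDR^\ell$ at $q$, choose any $\alpha<q$ and set
\begin{equation}\label{rule}
\Delta=2\big\{\Phi^{-1}(\alpha/q)-\Phi^{-1}(\alpha)\big\}.
\end{equation}
In particular one can {\em test every family at level $q/2$ and use the margin $2z(q/2)$}. For this choice the worst case is exactly $q$.

The second bound and item 2 show that the worst case is $\rho_*$ up to a logarithmic factor, for all $\alpha$ and $\Delta$. The constant $\sqrt2$ comes from competition between families. For one family considered alone, the isoperimetric inequality bounds the chance of a stable selection followed by an error by $\rho(\Delta)$ times the chance of selection. That bound is false for the selective FDR, since $\rho_*/\rho(\Delta)\to\infty$ as $\alpha\to0$ with $\Delta$ fixed. In the examples of item 2, the fluctuation that causes an error in one family also removes the other families from the selection, so that the error receives all the weight.

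Normality is used only to bound \eqref{packing}. Independence of the subjects can take its place.

\begin{thm}\label{thm:subjects}
Consider $n$ independent subjects, assume A1, and let $\Delta=2t$ for a positive integer $t$. On any tree, StableTree satisfies
\[
\E(s\C^\ell)\le\rho\Big(\frac{2t}{1+\sqrt n}\Big)\qquad\text{for each }\ell\in\{1,\dots,L\}.
\]
\end{thm}

With $\alpha=q/2$, it is therefore enough that a rejection survive any change to the data of $2t\ge(1+\sqrt n)z(q/2)$ subjects. This is useful for sign tests, rank tests and other tests on which one subject has limited influence. For example, one subject moves a standardized sign statistic by at most $2/\sqrt n$. Stability can then be certified as in the Gaussian case, by shrinking each statistic by $4t/\sqrt n\approx2z(q/2)$.

\medskip
\noindent{\bf Remark 2}\quad The bound at level $\ell$ uses A1 only for the families at that level. The tests above them can be arbitrary selection rules. In particular, the first family can be tested at the full level $q$, since $\E(s\C^1)=\E\,\C_0(X)$.

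\medskip
\noindent{\bf Remark 3}\quad A hypothesis that is rejected but not opened enters \eqref{sfdr} like any other rejected hypothesis without rejected children. It keeps its weight and contributes an FDP of zero. Thus $s\C^\ell$ equals the weighted average error over the opened families, multiplied by their total weight. The total weight is observed, and it should be reported with the discoveries.

\medskip
\noindent{\bf Remark 4}\quad StableTree does not always reject more than TreeBH, because it stops below marginal rejections. By Remark 1 the two can be combined. Suppose TreeBH controls $\sFDR^\ell$ at $q_1$ and StableTree controls it at $q_2$. Their union contains every TreeBH discovery and controls $\sFDR^\ell$ at $q_1+q_2$.

\subsection{Power}\label{sec:power}

Let every node above level $L$ have $m$ children. Each node $u\ne0$ has a statistic $X_u$ with variance one, and these statistics are jointly Gaussian. The hypothesis $H_u$ states that $\E X_u=0$, and its $p$-value is $p_u=1-\Phi(X_u)$.

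Fix $1\le s\le m/2$ and $\mu>0$. Let $\mathcal G(\mu)$ be the class of laws with the following properties. The false hypotheses, together with the root, form a subtree $T$ in which every node above level $L$ has exactly $s$ children. Their statistics have means at least $\mu$. The correlations are arbitrary. Write $T_\ell$ for the nodes of $T$ at level $\ell$. The {\em power} of a procedure is the expected proportion of $T_L$ that it rejects. We say that a procedure {\em has level $q$} under a law if $\sFDR^\ell\le q$ for $\ell=1,\dots,L$.

\begin{thm}\label{thm:power}
Let $q\in(0,1)$, $\eta\in(0,1/2)$ and $b>0$.
\begin{enumerate}
\item Run StableTree with the BY procedure at $\alpha=q/2$ and with $\Delta=2z(q/2)$. It has level $q$ under every Gaussian law with unit variances. Its power is at least $1-2\eta$ throughout $\mathcal G(\mu)$ if
\[
\mu\ \ge\ z\Big(\frac{q\eta}{2L\,g(m)}\cdot\frac sm\Big)+2z(q/2)+z(\eta/L).
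\]
\item Suppose $\mu\le\sqrt{2\log(m/s)}-b$. Any hierarchical procedure that has level $q$ under every Gaussian law with unit variances has power at most $Lq+3e^{-b^2/2}$ under some law in $\mathcal G(\mu)$.
\item Suppose $\mu\le\sqrt{2L\log(m/s)}-b$. Consider TreeBH with target $q$, or any hierarchical procedure that has level $q$ under every joint law of valid $p$-values. Its power is at most $(L+1)q+3e^{-b^2/2}$ under some law in $\mathcal G(\mu)$. The statistics in this law can be taken independent, and the means in $T_1,\dots,T_{L-1}$ can be taken arbitrarily large.
\end{enumerate}
\end{thm}

To read the result, fix $L$, a target $q<1/(L+1)$, and a desired power strictly between $(L+1)q$ and $1$. Let $m\to\infty$ with $s\le m^{1-\beta}$ for some fixed $\beta>0$. By items 1 and 2, the smallest signal strength at which this power can be guaranteed is
\[
\sqrt{2\log(m/s)}+O(1),
\]
and StableTree attains it. This is the known threshold for a single family with independent noise \cite{AC,ACR}. Selection through the tree and unknown correlations together cost only an additive constant.

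By item 3, TreeBH needs at least $\sqrt{2L\log(m/s)}-O(1)$. When means grow as the square root of the sample size, this is asymptotically $L$ times as many observations. Item 3 also shows that the loss cannot be avoided by any procedure that uses only the validity of the $p$-values, even one that is allowed to leave rejections unopened. Some assumption on how the data are generated, such as those of Section~\ref{sec:tree}, is needed.

\section{Examples}\label{sec:examples}

\subsection{Example: levels and margins in a genetic study}

For $q=0.05$, rule \eqref{rule} gives the following pairs, with margins rounded up.
\begin{center}
\begin{tabular}{l|ccc}
Level $\alpha$ of each family test & 0.025 & 0.01 & 0.001\\ \hline
Margin $\Delta$ on the $z$-scale & 3.92 & 2.97 & 2.08
\end{tabular}
\end{center}
The multi-trait simulation in \cite{BPBS} has 8713 variants, 250 genes and 5 tissues. Suppose that 50 variants are selected, and 10 genes for one of them. By \eqref{product}, TreeBH tests the tissues of each of these genes at level
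\[
0.05\times\frac{50}{8713}\times\frac{10}{250}\approx1.1\times10^{-5}.
\]
With Gaussian statistics, StableTree can test them at level $0.01$, provided that the variant and the gene remain rejected after the $z$-scores are shrunk by $2.97$. The guarantee needs no assumption on linkage disequilibrium beyond what makes each family test valid.

\subsection{Example: a deep tree and the conditional approach}\label{sec:deep}

In the model of Section~\ref{sec:power}, take $m=2$ and $s=1$, so that the signal follows one path in a binary tree. Let $L\to\infty$, and take $q=q_0/L$ for a small fixed $q_0$. The chance that the reader of Section~\ref{sec:rate} ever meets a false discovery is then at most $q_0$. By Theorem~\ref{thm:power}, StableTree has high power with $\mu$ of order $\sqrt{\log L}$, while TreeBH needs order $\sqrt L$.

Now consider any hierarchical procedure that, under all Gaussian laws with unit variances, controls the FDR at $q_0$ in each family conditionally on that family being selected. When all hypotheses are true, a selected family yields a rejection with conditional probability at most $q_0$. A given leaf is therefore rejected with probability at most $q_0^L$. Let all the statistics on the path to this leaf equal one $N(\mu,1)$ variable, and let the others be independent standard normal variables. Comparing this law with the case $\mu=0$, the Neyman--Pearson lemma bounds the power by $\Phi(\mu-z(q_0^L))$. Conditional control in every family thus also requires $\mu$ of order $\sqrt L$.

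\section*{Conclusions}

For Gaussian statistics and for independent subjects, the selective error rates of \cite{BPBS} can be controlled on any tree without the product of selection proportions. One testing level and one margin serve the whole tree, and the family tests need only be valid one at a time. The reason is geometric. Once the reader's choices are fixed, the data sets that lead stably to different families are far apart, and small sets that are far apart cannot fill much of the sample space.

The method has limits. It gains over TreeBH when the coarser discoveries are strong, and it can lose when they are marginal. Theorem~\ref{thm:gauss} requires a known bound on the variances, and Theorem~\ref{thm:subjects} is of no use for tests that one outlying subject can overturn. We have not studied performance on real data. We also do not know whether the logarithmic factor in Theorem~\ref{thm:gauss} can be removed. The exact value of \eqref{packing} in Gaussian space is a version, with walls of positive thickness, of the multi-bubble problem solved in \cite{MN}.

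\newpage
\section*{Supplementary Material}

Write $G_\delta(p)=\Phi(\Phi^{-1}(p)+\delta)$ for $\delta\ge0$, with $G_\delta(0)=0$ and $G_\delta(1)=1$. Its derivative $\exp\{-\delta\Phi^{-1}(p)-\delta^2/2\}$ is positive and non-increasing, so $G_\delta$ is increasing and concave. Concavity gives $G_\delta(p)\ge pG_\delta(\alpha)/\alpha$ for $p\le\alpha$, and monotonicity gives $G_\delta(p)\ge G_\delta(\alpha)$ for $p\ge\alpha$. Hence
\begin{equation}\label{concave}
\min\{\alpha,p\}\le\rho(\delta)\,G_\delta(p)\qquad\text{for all }p\in[0,1].
\end{equation}

\subsection*{Proof of Theorem \ref{thm:packing}}

We use random orderings, as in the probabilistic proof of the Caro--Wei bound on independent sets \cite{AS}. Let $\sigma$ consist of one linear order on each family. Given $\sigma$ and a data set $x$, the {\em $\sigma$-walk} starts at the root and moves from each node $a$ to the first element of $\Sel_a(x)$, stopping if that set is empty. Choose the orders uniformly and independently of each other and of $X$. For fixed $x$, the walk then visits $v$ with probability $w_v(x)$.

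Fix $\ell$. For a node $v$ at level $\ell-1$, let
\[
B_v^\sigma=\{x:\ v\text{ is open at }x\text{ and the $\sigma$-walk at $x$ visits }v\}.
\]
We claim that, for each $\sigma$, these sets are $\Delta$-separated.

Let $v\ne v'$, $x\in B_v^\sigma$ and $x'\in B_{v'}^\sigma$, and suppose that $d(x,x')\le\Delta$. Let $a$ be the last common ancestor of $v$ and $v'$. Let $c\ne c'$ be its children on the paths to $v$ and $v'$, possibly equal to $v$ and $v'$ themselves. Ancestors of open nodes are open, so $a$ is open at both data sets. Thus $\Sel_a(x)=\R_a(x)$ and $\Sel_a(x')=\R_a(x')$.

The node $c$ is open at $x$, hence stable at $x$, and so $c\in\R_a(x')$. The walk at $x'$ moves from $a$ to $c'$, which means that $c'$ precedes $c$. The same argument with $x$ and $x'$ exchanged shows that $c$ precedes $c'$. This contradiction proves the claim.

Since $0\le\C_v\le1$ and $\E\,\C_v(X)\le\alpha$, we have $\E[\C_v(X)\I\{X\in B\}]\le\min\{\alpha,P(B)\}$ for every $B$. Averaging over $\sigma$ gives
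\[
\E(s\C^\ell)=\E_\sigma\sum_v\E_X\big[\C_v(X)\,\I\{X\in B^\sigma_v\}\big]
\le\E_\sigma\sum_v\min\{\alpha,P(B_v^\sigma)\}\le\Psi_P(\alpha,\Delta),
\]
where the sums run over the nodes at level $\ell-1$ that have children. We used A1 only for these nodes. We also used only that open nodes are stable, and not the converse.

For the second statement, let $B_1,\dots,B_k$ be $\Delta$-separated. Since $P$ has no atoms and is inner regular, there are compact sets $K_i\subseteq B_i$ with $P(K_i)\le\alpha$ and with $P(K_i)$ arbitrarily close to $\min\{\alpha,P(B_i)\}$. Take $k$ false hypotheses at level 1, each with a single true child. Reject the $i$th parent when $X$ is within distance $\Delta$ of $K_i$, and let the test of its family reject the child when $X\in K_i$. These tests satisfy A1. When $X\in K_i$, the $i$th parent is stable and is the only parent rejected, so its child is a false discovery of weight one. Hence $\sFDR^2=\sum_iP(K_i)$. \qed

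\subsection*{Proof of Theorem \ref{thm:gauss}}

\paragraph{Proof of item 1}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$, and let $K^\delta$ be the closed Euclidean $\delta$-neighborhood of a compact set $K$. The Gaussian isoperimetric inequality \cite{Borell,ST} states that $\gamma(K^\delta)\ge G_\delta(\gamma(K))$. Together with \eqref{concave}, it gives
\begin{equation}\label{iso}
\gamma(K^\delta)\ge\frac{\min\{\alpha,\gamma(K)\}}{\rho(\delta)}.
\end{equation}

Write $X=\theta+AZ$ with $Z\sim\gamma$ and $AA^\top=\Sigma$. The rows of $A$ have Euclidean norm at most one, so $d(\theta+Ay,\theta+Ay')\le\|y-y'\|$. The preimages of $\Delta$-separated sets are therefore $\Delta$-separated in the Euclidean norm. By Theorem~\ref{thm:packing} and inner regularity, it suffices to bound
\[
V=\sum_{i}\min\{\alpha,\gamma(K_i)\}
\]
for finitely many non-empty compact sets $K_i$ that are $\Delta$-separated in that norm.

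The sets $K_i^{\Delta/2}$ are disjoint. Summing \eqref{iso} over $i$ gives $V\le\rho(\Delta/2)$, which is the first bound.

For the second bound we let the neighborhoods overlap, following Blichfeldt \cite{Bl}. Put $\delta=\Delta/\sqrt2$. If $y_1,\dots,y_k$ have pairwise distances greater than $\Delta$, then for any $y$,
\[
k(k-1)\Delta^2\le\sum_{i,j}\|y_i-y_j\|^2
=2k\sum_i\|y_i-y\|^2-2\Big\|\sum_i(y_i-y)\Big\|^2\le2k\sum_i\|y_i-y\|^2 .
\]
Equivalently, $\sum_i(1-\|y_i-y\|^2/\delta^2)\le1$. Apply this with one point nearest to $y$ from each $K_i$ that lies within $\delta$ of $y$. We obtain
\[
\sum_i\Big(1-\frac{\operatorname{dist}(y,K_i)^2}{\delta^2}\Big)_+\le1\qquad\text{for all }y.
\]
The $i$th term equals $\int_0^12r\,\I\{y\in K_i^{r\delta}\}\,dr$. Integrating with respect to $\gamma$ and using \eqref{iso}, we find
\begin{equation}\label{blich}
V\int_0^1\frac{2r}{\rho(r\delta)}\,dr\le1.
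\end{equation}

Let $\lambda=\log(1/\rho_*)>0$. Since $\Phi$ is log-concave, $r\mapsto\log\{1/\rho(r\delta)\}$ is concave. It equals $0$ at $r=0$ and $\lambda$ at $r=1$, so $1/\rho(r\delta)\ge e^{\lambda r}$ on $[0,1]$. The integral in \eqref{blich} is therefore at least
\[
\int_0^12re^{\lambda r}\,dr=e^\lambda\,\frac{2(\lambda-1+e^{-\lambda})}{\lambda^2}\ \ge\ \frac{e^\lambda}{1+\lambda/2}.
\]
The last inequality is equivalent to $(2+\lambda)e^{-\lambda}+\lambda-2\ge0$. This holds because the left side vanishes at $0$ and has derivative $1-(1+\lambda)e^{-\lambda}\ge0$. Thus $V\le\rho_*(1+\lambda/2)$, as required.

\paragraph{Proof of item 2}
Let $\delta=\Delta/\sqrt2$, $a=G_\delta(\alpha)$ and $M=\lfloor1/a\rfloor$. Take independent standard normal variables $Z_1,\dots,Z_M$. The vector $X$ consists of these variables and of
\[
Y_{ij}=c+\Delta/2+(Z_i-Z_j)/\sqrt2,\qquad i\ne j,
\]
where $c$ is any critical value. All its coordinates have variance one. At level 1 there are $M$ false hypotheses, and the $i$th is rejected when $Y_{ij}>c$ for all $j\ne i$. Each has one true child, and the test of the $i$th child rejects when $Z_i\ge z(\alpha)$. Thus A1 holds.

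Consider the disjoint events
\[
E_i=\{Z_i\ge z(\alpha),\ Z_j<z(\alpha)-\delta\text{ for all }j\ne i\}.
\]
Each has probability $\alpha(1-a)^{M-1}$. On $E_i$ we have $Y_{ij}>c+\Delta$ and $Y_{ji}<c$ for all $j\ne i$. The $i$th parent is then stable and is the only parent rejected, so its child is a false discovery of weight one. Therefore
\[
\sFDR^2\ge M\alpha(1-a)^{M-1}=\rho_*\cdot Ma(1-a)^{M-1}.
\]
The function $x\mapsto Mx(1-x)^{M-1}$ increases on $[0,1/M]$, and $1/(M+1)<a\le1/M$. The last factor is thus at least $\{M/(M+1)\}^M\ge1/e$.

Finally, let $\alpha<1/2$ and $\Delta=2z(\alpha)$. Take $X=(Z,-Z)$ with $Z$ standard normal, and two false parents with one true child each. Reject the $i$th parent when $X_i>-z(\alpha)$, and let the test of its child reject when $X_i>z(\alpha)$. On each of the two disjoint events $\{X_i>z(\alpha)\}$, the $i$th parent is stable and is the only parent rejected. Hence $\sFDR^2=2\alpha$, and $\rho(\Delta/2)=\alpha/\Phi(0)=2\alpha$. \qed

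\subsection*{Proof of Theorem \ref{thm:subjects}}

Let $B^t$ now denote the set of points that differ from some point of $B$ in at most $t$ subjects. We need an isoperimetric inequality for product measures. Inequalities of this kind, and their proof by induction on the dimension, are classical \cite{Harper,Bobkov,BG}. We include a proof in order to have an explicit constant for arbitrary factors.

\begin{lem}\label{lem:hamming}
Let $P$ be the law of $n$ independent subjects, and let $c_n=2/(1+\sqrt n)$. For every Borel set $B$ and every positive integer $t$, the set $B^t$ contains a Borel set of probability at least $G_{tc_n}(P(B))$.
\end{lem}

If $B_1,\dots,B_k$ are $2t$-separated, the sets $B_i^t$ are disjoint. Lemma~\ref{lem:hamming} then gives $\sum_iG_{tc_n}(P(B_i))\le1$. By \eqref{concave}, $\Psi_P(\alpha,2t)\le\rho(tc_n)$, and Theorem~\ref{thm:packing} completes the proof. \qed

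\begin{proof}[Proof of Lemma \ref{lem:hamming}]
Since $G_\delta\circ G_{\delta'}=G_{\delta+\delta'}$, it is enough to treat $t=1$ and iterate. By inner regularity we may assume that $B$ is compact. Then $B^1$ is closed, being a finite union of cylinders over projections of $B$. We prove $P(B^1)\ge G_{c_n}(P(B))$ by induction on $n$. For $n=1$, either $B$ is empty or $B^1$ is the whole space.

Assume the claim for $n$ subjects, put $c=c_n\le1$, and consider $n+1$ subjects. Let $B_y$ be the section of $B$ at $x_{n+1}=y$, and let $f(y)$ be its probability. The section of $B^1$ at $y$ contains $(B_y)^1$, and it also contains $B_{y'}$ for every $y'$. Its probability is therefore at least $\max\{G_c(f(y)),\sup f\}$.

If $\sup f$ is $0$ or $1$, the claim follows at once. Otherwise write $\sup f=\Phi(x_0)$, and define
\[
W=\Phi^{-1}\big(\max\{f(X_{n+1}),\Phi(x_0-c)\}\big)\in[x_0-c,x_0],\qquad F(r)=\E\,\Phi(W+r).
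\]
Then $P(B)\le F(0)$ and $P(B^1)\ge F(c)$.

The function $F$ is a distribution function, with density $F'(r)=\varphi(r)\,\E\,e^{-rW-W^2/2}$. So $(\log F')''(r)+1$ is the variance of $W$ under a tilted law, and this is at most $c^2/4$. With $\kappa=\sqrt{1-c^2/4}$, we have $(\log F')''\le-\kappa^2$. Fix $r$ and put $\zeta=-(\log F')'(r)/\kappa$. Taylor's formula gives
\[
F'(r+h)\le F'(r)\,\frac{\varphi(\zeta+\kappa h)}{\varphi(\zeta)}\qquad\text{for all }h.
\]
Integrating over $h<0$ and over $h>0$, and writing $x=\Phi^{-1}(F(r))$, we get
\[
\Phi(x)\le\frac{F'(r)}{\kappa}\,\frac{\Phi(\zeta)}{\varphi(\zeta)},\qquad
\Phi(-x)\le\frac{F'(r)}{\kappa}\,\frac{\Phi(-\zeta)}{\varphi(-\zeta)}.
\]
The ratio $\Phi/\varphi$ is increasing. Using the first inequality if $\zeta\le x$ and the second otherwise, we obtain $F'(r)\ge\kappa\varphi(x)$. This says that $(\Phi^{-1}\circ F)'\ge\kappa$. Hence
\[
P(B^1)\ge F(c)\ge G_{\kappa c}(F(0))\ge G_{\kappa c}(P(B)).
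\]

It remains to check that $\kappa c\ge c_{n+1}$. Put $a=4/c^2=(1+\sqrt n)^2$. Then
\[
\frac4{(\kappa c)^2}=a+1+\frac1{a-1},\qquad\frac4{c_{n+1}^2}=a+1+2(\sqrt{n+1}-\sqrt n).
\]
The first is at most the second, because $1/(n+2\sqrt n)\le1/\sqrt{n+1}\le2(\sqrt{n+1}-\sqrt n)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}

\paragraph{Proof of item 1}
The level follows from Theorem~\ref{thm:gauss}, since BY satisfies A1 and $\rho(\Delta/2)=q$. Put $\eta'=\eta/L$ and $\tau=z\big(\alpha\eta's/(m\,g(m))\big)$. Call a node $u\in T\setminus\{0\}$ {\em strong} if $X_u\ge\tau+\Delta$. By the assumption on $\mu$, each such node fails to be strong with probability at most $\eta'$.

Let $v\in T$ lie above level $L$, and suppose that $\F_v$ contains $k\ge\eta's$ strong nodes. At any data set within $\Delta$ of $X$, their $p$-values are at most $\alpha k/(m\,g(m))$. So BY rejects all of them there, and all of them are stable. It follows that, in every case, the number of unstable nodes in $\F_v\cap T$ is at most $\eta's$ plus the number that are not strong. Its expectation is at most $2\eta's$.

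Choose a node of $T_L$ uniformly at random. At each of the $L$ levels, the node on its path is unstable with probability at most $2\eta'$. If all the nodes on the path are stable, the chosen node is rejected. The power is therefore at least $1-2L\eta'=1-2\eta$.

\medskip
For the lower bounds we need to relate power to the weights \eqref{weight}.

\begin{lem}\label{lem:power}
Under any law in $\mathcal G(\mu)$, the power of a hierarchical procedure is at most
\[
\sum_{\ell=1}^L\sFDR^\ell+\E\sum_{u\in T_L}\min\{w_u,s^{-L}\}.
\]
\end{lem}

Suppose that the means in $T_L$ equal $\mu$ and that the procedure has level $q$. Splitting according to whether $X_u>\mu+b$, and using $\Phi(-b)\le\frac12e^{-b^2/2}$, the lemma gives
\begin{equation}\label{powerbound}
\text{power}\le Lq+\tfrac12e^{-b^2/2}+D,\qquad D=\E\sum_{u\in T_L}w_u\,\I\{X_u\le\mu+b\}.
\end{equation}
We will also use that, for $x\le\mu+b$,
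\begin{equation}\label{lr}
\frac{\varphi(x-\mu)}{\varphi(x)}\le\Lambda:=\exp\Big\{\frac{(\mu+b)^2-b^2}2\Big\}.
\end{equation}

\paragraph{Proof of item 2}
Here $\Lambda\le(m/s)e^{-b^2/2}$. Fix $T$ down to level $L-1$, and number the children in each family from $1$ to $m$. For $J\subseteq\{1,\dots,m\}$, define a law $P_J$ as follows. The variables $Y_1,\dots,Y_m$ are independent, with $Y_j\sim N(\mu\I\{j\in J\},1)$. The $j$th child of every $v\in T_{L-1}$ has the same statistic $Y_j$. All the other statistics are independent of these and of each other, with mean $\mu$ in $T$ and zero elsewhere. If $|J|=s$, then $P_J\in\mathcal G(\mu)$.

Let $W_j$ be the total weight of the $j$th children of the nodes in $T_{L-1}$. For $j\in J$, \eqref{lr} gives
\[
\E_J\big[W_j\,\I\{Y_j\le\mu+b\}\big]\le\Lambda\,\E_{J\setminus\{j\}}W_j.
\]
For each $J'$ of size $s-1$, we have $\sum_{j\notin J'}\E_{J'}W_j\le q$, because $\sFDR^L\le q$ under $P_{J'}$. The average of $D$ over the sets $J$ of size $s$ is therefore at most
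\[
\Lambda q\binom m{s-1}\Big/\binom ms=\frac{\Lambda qs}{m-s+1}\le2e^{-b^2/2}.
\]
Some $J$ satisfies this bound, and \eqref{powerbound} gives the result.

\paragraph{Proof of item 3}
Put $\pi=(s/m)^L$, so that $\pi\Lambda\le e^{-b^2/2}$. For each subtree $T$, let $P_T$ be the law with independent statistics whose means are $\mu$ in $T_L$, a fixed number $\mu'\ge\mu$ in $T_1,\dots,T_{L-1}$, and zero elsewhere.

Consider TreeBH first. It has level $q$ under $P_T$, since it controls every $\sFDR^\ell$ for independent valid $p$-values \cite[Theorem 1]{BPBS}. For $u\in T_L$, let $w_u^0$ be the weight of $u$ when $p_u$ is replaced by zero. It is independent of $p_u$. Lowering a rejected $p$-value does not change the rejections of BH. So if $u$ is rejected, then $w_u=w_u^0$, and \eqref{product} gives $p_u\le qm^{-L}/w_u^0$. By \eqref{lr}, $\PP(p_u\le x,\ X_u\le\mu+b)\le\Lambda x$ for all $x\ge0$. Conditioning on the other $p$-values, we find
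\[
D\le s^L\Lambda qm^{-L}=q\pi\Lambda\le e^{-b^2/2},
\]
and \eqref{powerbound} gives the result for TreeBH.

Now consider a procedure that has level $q$ for all valid $p$-values. Draw $T$ at random, by choosing $s$ children uniformly at each of its nodes, and then draw $X$ from $P_T$. Each leaf belongs to $T$ with probability $\pi$.

The same pair $(T,X)$ can be generated in a second way. Independently of $T$, give the leaves independent marks $\xi_u\in\{0,1\}$ with $\PP(\xi_u=0)=\Phi(b)$. For $u\in T_L$, draw $X_u$ from $N(\mu,1)$, conditioned to be at most $\mu+b$ if $\xi_u=0$ and to exceed $\mu+b$ if $\xi_u=1$. Draw the other statistics as before.

Condition on the marks $\xi$, but not on $T$. If $\xi_u=0$, the density of $X_u$ is
\[
(1-\pi)\varphi(x)+\pi\,\frac{\varphi(x-\mu)\,\I\{x\le\mu+b\}}{\Phi(b)}\ \le\ (1+\epsilon)\varphi(x),\qquad\epsilon=2e^{-b^2/2}.
\]
Let $Q_\xi$ be the following law of $p$-values. With probability $1/(1+\epsilon)$ they have this conditional law, and otherwise they all equal one. Under $Q_\xi$, the $p$-value of each leaf with $\xi_u=0$ is valid. So $Q_\xi$ is a joint law of valid $p$-values for the configuration in which exactly these leaves are true hypotheses. The guarantee $\sFDR^L\le q$ under $Q_\xi$ yields
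\[
\E\Big[\sum_{\text{leaves }u}w_u\,\I\{\xi_u=0\}\ \Big|\ \xi\Big]\le(1+\epsilon)q.
\]
For $u\in T_L$, the events $\{\xi_u=0\}$ and $\{X_u\le\mu+b\}$ coincide. Averaging over $\xi$ shows that the mean of $D$ over $T$ is at most $q+2e^{-b^2/2}$. Some $T$ satisfies this bound, and \eqref{powerbound} under $P_T$ completes the proof. \qed

\begin{proof}[Proof of Lemma \ref{lem:power}]
For a rejected node $v\in T$, put $r_v=\max\{|\Sel_v|,s\}$ and $\hat w_v=\prod_a1/r_a$, where the product runs over the strict ancestors of $v$. Then $\hat w_v\le w_v$, and $\hat w_u\le s^{-L}$ for $u\in T_L$. If $u\in T_L$ is rejected and has ancestors $a_0,\dots,a_{L-1}$, listed from the root, then telescoping gives
\[
s^{-L}-\hat w_u=\sum_{k=0}^{L-1}\hat w_{a_k}\Big(1-\frac s{r_{a_k}}\Big)s^{-(L-k)}.
\]
At most $s$ members of $\Sel_a$ are true discoveries, so $0\le1-s/r_a\le\FDP(\Sel_a)$. Each node of $T_k$ has $s^{L-k}$ descendants in $T_L$. Summing over the rejected $u\in T_L$, we obtain
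\[
\frac{\#\{u\in T_L:\ u\text{ is rejected}\}}{s^L}\le\sum_{u\in T_L}\min\{w_u,s^{-L}\}+\sum_{k=0}^{L-1}\sum_{a\in T_k}w_a\,\FDP(\Sel_a).
\]
Taking expectations and using \eqref{sfdr} proves the lemma.
\end{proof}

\end{document}
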